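# Stable recovery of bandlimited graph signals from a near-minimal number of fixed sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor fixed at a vertex can watch a diffusion for many time steps, and one hopes that this reduces the number of sensors needed. Huang, Needell and Tang showed that $3\delta^{-2}\nu^2\log(2k/\epsilon)$ random sensors, read at $T$ times, embed the $k$-bandlimited heat flows on a graph with distortion $\delta$ and probability $1-\epsilon$. Here $\nu$ is their spectral graph weighted coherence. We replace $\nu^2$ by the value $\mu\le\nu^2$ of a semidefinite program and show that $\mathcal O(\delta^{-2}\mu\log(2k/\mu))$ selected sensors suffice. This number is always $\mathcal O(\nu^2/\delta^2)$, with no logarithm. The reason is that $\nu^2\ge10^{-4}k$ for every graph and every $T$, a property that fails for general symmetric dynamics. In contrast, $\mu$ can be of order $k/\log T$. At fixed distortion, our count is on every graph within a factor $\mathcal O(\log\log T)$ of the fewest sensors that achieve a slightly smaller distortion. No polynomial-time method improves the order of this factor unless P = NP.

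## 1. Introduction

### 1.1 Fixed sensors and diffusion over graphs

Let $L$ be the normalized Laplacian of a graph on $n$ vertices, and let $A=e^{-\Delta tL}$. A signal $\mathbf x$ in the span of the first $k$ eigenvectors of $L$ generates the diffusion field $\mathbf x,A\mathbf x,\dots,A^{T-1}\mathbf x$. Dynamical sampling asks which entries of this field determine $\mathbf x$ stably.

Huang, Needell and Tang [1] study three random regimes. In regime 1, sensors are placed once and read at all $T$ times. In regimes 2 and 3, the observed vertices change with time. Their main theorem [1, Theorem 4.6] gives a stable embedding in regime 1 when the number of sensors satisfies

$$m\ge 3\delta^{-2}\,\nu_{\mathbf p}^2\,\log(2k/\epsilon),\tag{1.1}$$

where $\nu_{\mathbf p}$ is the coherence of the sampling distribution $\mathbf p$. We write $\nu$ for its best value over $\mathbf p$. In regimes 2 and 3, the optimal distributions lead to about $\delta^{-2}k\log k$ readings.

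A single reading contributes a matrix of rank one, so the logarithm in the number of readings can be removed by the method of Batson, Spielman and Srivastava [8]. A fixed sensor contributes a matrix of rank up to $\min(k,T)$, and for sums of such matrices a logarithm is in general unavoidable [11]. This leaves two questions about regime 1. Is the logarithm in (1.1) needed on graphs? Does $\nu^2$ measure the number of sensors that a given graph requires? We show that the answer to both is no.

### 1.2 Summary of contributions

We introduce a *relaxed coherence* $\mu\le\nu^2$, which is also a lower bound, up to a constant, for the size of every stable sensor set. Our main result, Theorem 4.6, improves (1.1) in three ways.

1. For independent draws, $\nu^2$ can be replaced by $\mu$. This saves a factor of order $\log T$ on some graphs, and no larger saving is possible.
2. If sensors are selected one after another, the factor $\log(2k/\epsilon)$ becomes $\log(2k/\mu)$. The resulting count is at most $800\,\nu^2/\delta^2$ on every graph and for every $T$.
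3. At fixed distortion, the count is within $\mathcal O(\log\log T)$ of the optimum for the given graph. Only $\mathcal O(k/\delta^2)$ readings of the selected sensors are needed.

The bound $800\,\nu^2/\delta^2$ rests on Theorem 4.4, which states that $\nu^2\ge10^{-4}k$ for all graph Laplacians. The same theorem shows that each earlier bound in the following table is at least of order $k$ on every graph, however long the field is observed.

| Result | Order of the number of sensors, at fixed distortion |
|---|---|
| Huang, Needell and Tang [1] | $\nu^2\log(2k)$ |
| de Carli Silva, Harvey and Sato [9] | $k$ |
| Kathuria [10], with repeated halving | $\nu^2\log(2\min(k,T))$ |
| Theorem 4.6 | $\mu\log(2k/\mu)$ |
| Lower bound on every graph | $\mu$ |
| Lower bound on some graphs | $\mu\log(2k/\mu)$ |

## 2. Related work

### 2.1 Dynamical sampling and sensor placement

The coherence bounds of [1] extend the static theory of Puy, Tremblay, Gribonval and Vandergheynst [2]. They have since been carried over to spectrally sparse signals [3] and to dynamics with a source term [4], with logarithmic oversampling in both cases. Aldroubi, Bailey, Krishtal, Miller and Petrosyan [6] give recovery conditions and numerical placement algorithms on graphs.

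Aldroubi, Cabrelli, Molter and Tang [5] showed that a single measurement vector can generate a frame when the eigenvalues are suitably separated. Theorem 4.7(a) realizes this phenomenon with a vertex of a weighted path. Olshevsky [7] used covering problems to prove hardness of actuator placement for general linear systems. Our hardness proof follows that idea, but must produce a graph Laplacian, a two-sided estimate and a bounded time horizon.

### 2.2 Sparsification of matrix sums

A sum of positive semidefinite $k\times k$ matrices can be approximated by $\mathcal O(k/\delta^2)$ of its terms [8, 9]. Kathuria's Kadison–Singer theorem for higher rank [10] has a logarithmic dependence on the rank. Basu, Kothari, Liu and Meka [12] give an instance-specific bound in terms of a different parameter, with additional logarithmic factors.

Our selection step, Lemma 6.2, uses the barrier argument of Lee and Sun [13], whose potential comes from [8, 14]. The change is a sharper estimate of the total sampling mass. The proof of Theorem 4.4 uses the normalized spectral embedding, familiar from higher-order Cheeger inequalities [15]. We know of no earlier form of that theorem.

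## 3. Preliminaries and notation

### 3.1 Graph operators and bandlimited signals

Graphs are undirected, have nonnegative weights $W$, and have no isolated vertices. With $D$ the degree matrix, put $N=D^{-1/2}WD^{-1/2}$ and $L=I-N$. Let $0=\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. A signal is *$k$-bandlimited* if it lies in the span of $U_k=(\mathbf u_1,\dots,\mathbf u_k)$. Its diffusion field is
$$\pi(\mathbf x)=(\mathbf x,A\mathbf x,\dots,A^{T-1}\mathbf x)\in\mathbb R^{nT}.$$

### 3.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_i$ for the standard basis, and $\circ$ for the entrywise product. Set
$$\lambda_a=e^{-\Delta t\sigma_a},\qquad \tau(\sigma)=\sum_{t=0}^{T-1}e^{-2t\Delta t\sigma},\qquad \tau_a=\tau(\sigma_a)\in[1,T].$$
The number $\tau_a$ is called $f_T^2(\lambda_a)$ in [1]. Every $k$-bandlimited $\mathbf x$ satisfies

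$$\tau_k\|\mathbf x\|^2\le\|\pi(\mathbf x)\|^2\le\tau_1\|\mathbf x\|^2.\tag{3.1}$$

For a vertex $i$ and a time $t$, define
$$\mathbf z_{i,t}=\big(\lambda_a^t\,\mathbf u_a(i)/\sqrt{\tau_a}\big)_{a\le k},\qquad B_i=\sum_{t=0}^{T-1}\mathbf z_{i,t}\mathbf z_{i,t}^\top .$$
Then $\sum_iB_i=I_k$, and

$$B_i(a,b)=G_{ab}\,\mathbf u_a(i)\mathbf u_b(i),\qquad G_{ab}=\frac{\tau((\sigma_a+\sigma_b)/2)}{\sqrt{\tau_a\tau_b}}.\tag{3.2}$$

## 4. Sampling of diffusion fields by fixed sensors

This section defines stable sensor sets and compares two coherences. It then states the embedding theorem and shows in what sense it is sharp. Proofs are in Section 6.

### 4.1 The sampling procedure

**Definition 4.1.** A vector $\mathbf w\in[0,\infty)^n$ places a sensor at each vertex with $w_i>0$. Put
$$\|\mathbf x\|_{\mathbf w}^2=\sum_iw_i\sum_{t=0}^{T-1}|(A^t\mathbf x)(i)|^2 .$$
For $0\le\delta<1$, we call $\mathbf w$ *$\delta$-stable* if every $k$-bandlimited $\mathbf x$ satisfies

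$$(1-\delta)\|\pi(\mathbf x)\|^2\le\|\mathbf x\|_{\mathbf w}^2\le(1+\delta)\|\pi(\mathbf x)\|^2.\tag{4.1}$$

The least number of sensors of a $\delta$-stable vector is denoted by $m_\delta$.

Regime 1 of [1] draws $m$ vertices independently from $\mathbf p$ and adds $1/(m\mathbf p(i))$ to $w_i$ for each draw of $i$. The proof in [1] establishes (4.1), and the inequality stated there follows by (3.1). All our lower bounds refer to (4.1).

Write $\mathbf x=\sum_{a\le k}\xi_a\mathbf u_a/\sqrt{\tau_a}$. Then $(A^t\mathbf x)(i)=\langle\mathbf z_{i,t},\boldsymbol\xi\rangle$ and $\|\pi(\mathbf x)\|=\|\boldsymbol\xi\|$. So (4.1) is equivalent to

$$\|M(\mathbf w)-I_k\|\le\delta,\qquad M(\mathbf w)=\sum_iw_iB_i.\tag{4.2}$$

### 4.2 Properties of the coherences

The regime 1 coherence of [1] is $\nu_{\mathbf p}^2=\max_i\|B_i\|/\mathbf p(i)$. Its infimum over $\mathbf p$ is
$$\nu^2=\sum_i\|B_i\|.$$
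This quantity is tied to the decomposition $I_k=\sum_iB_i$, in which all vertices have weight one. We allow other decompositions.

**Definition 4.2.** The *relaxed coherence* at distortion $\delta$ is

$$\mu_\delta=\frac1{1-\delta}\min\Big\{\sum_iw_i\|B_i\|:\ \mathbf w\text{ is }\delta\text{-stable}\Big\}.\tag{4.3}$$

By (4.2), this is a semidefinite program.

**Proposition 4.3.** For every graph and all $k$, $T$, $\Delta t$ and $\delta\in[0,1)$,
$$\frac{k}{\sqrt2\,\log_2(2T)}\le\mu_\delta\le\nu^2\le k\qquad\text{and}\qquad m_\delta\ge\frac{1-\delta}{1+\delta}\,\mu_\delta .$$

The inequality $\nu^2\ge k$ is asserted in [1, Proposition 4.5(a.1)]. It fails as soon as some $B_i$ has rank at least two, because then $\|B_i\|<\operatorname{tr}B_i$. For a general symmetric generator, $\nu^2$ can even stay bounded as $k$ grows (Theorem 4.7(e)). For graph Laplacians, the assertion is true up to an absolute constant.

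**Theorem 4.4.** For every graph and all $k$, $T$ and $\Delta t$,
$$\nu^2\ge10^{-4}k.$$

We have not optimized the constant. The theorem is consistent with the very slow decay in $T$ of the regime 1 coherence observed numerically in [1]. It also limits every scheme based on inverse-probability weights.

**Corollary 4.5.** Let $\mathbf w$ be a random weight vector with at most $m$ sensors and $\mathbb Ew_i\le1$ for all $i$, as in regime 1 of [1]. If $\mathbf w$ is $\delta$-stable with probability at least $1-\epsilon$, then $(1+\delta)m\ge(10^{-4}-\delta-\epsilon)k$.

### 4.3 Stable embedding with few sensors

The main theorem produces weight vectors such that every $k$-bandlimited $\mathbf x$ satisfies

$$(1-\delta)(1-\eta)\|\pi(\mathbf x)\|^2\le\|\mathbf x\|_{\mathbf w}^2\le(1+\delta)(1+\eta)\|\pi(\mathbf x)\|^2.\tag{4.4}$$

**Theorem 4.6.** Fix a graph and $k$, $T$, $\Delta t$. Let $\delta\in[0,1)$ and $\eta,\epsilon\in(0,1)$, and let $\mathbf w^\circ$ be a minimizer in (4.3).

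**(a)** Draw $m$ vertices independently with $\mathbf p(i)$ proportional to $w_i^\circ\|B_i\|$. For each draw of $i$, add $w_i^\circ/(m\mathbf p(i))$ to $w_i$. Then (4.4) holds with probability at least $1-\epsilon$ whenever
$$m\ge3\eta^{-2}\mu_\delta\log(2k/\epsilon).$$

**(b)** A deterministic greedy procedure turns $\mathbf w^\circ$ into a vector $\mathbf w$ that satisfies (4.4), has $\sum_iw_i\le2\sum_iw_i^\circ$, and uses at most

$$49\,\eta^{-2}\mu_\delta\log_2(8k/\mu_\delta)\tag{4.5}$$

sensors.

**(c)** The number (4.5) is at most
$$\min\Big\{\frac{800\,\nu^2}{\eta^2},\ \ \frac{49}{\eta^2}\cdot\frac{1+\delta}{1-\delta}\cdot m_\delta\,\log_2\big(12\log_2(2T)\big)\Big\}.$$

**(d)** There is a set $\Omega$ of at most $147k/\eta^2$ readings of these sensors, with weights $w_{i,t}>0$, such that for every $k$-bandlimited $\mathbf x$,
$$(1-\eta)\|\mathbf x\|_{\mathbf w}^2\le\sum_{(i,t)\in\Omega}w_{i,t}|(A^t\mathbf x)(i)|^2\le(1+\eta)\|\mathbf x\|_{\mathbf w}^2 .$$

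**Remark.**

- With $\delta=0$, parts (b) and (c) give the embedding of [1] with distortion $\eta$ from $800\,\nu^2/\eta^2$ sensors. The count contains no logarithm and no failure probability.
- Dependence between the sensors is necessary for this. On a graph with $k$ components, independent draws need order $k\log k$ attempts to visit them all.
- Once Theorem 4.4 is known, the order $\nu^2/\eta^2$ also follows from [9]. The bound (4.5) does not, and it can be smaller by a factor of order $\log T/\log\log T$.
- The number of readings in (d), taken alone, is due to [8]. Part (d) attains it on the small sensor set of (b).
- Given the matrices $B_i$, part (b) needs one semidefinite program and polynomially many operations on $k\times k$ matrices. A feasible point of (4.3) within a constant factor of the optimum changes only the constants.

### 4.4 Graphs on which the bounds are attained

Symmetry prevents large savings. Suppose that the graph is vertex-transitive and $\sigma_k<\sigma_{k+1}$. Then the $B_i$ are orthogonally similar, so $\|B_i\|=\nu^2/n$ and $\operatorname{tr}B_i=k/n$. Taking traces in (4.2) gives $\sum_iw_i\ge(1-\delta)n$, and hence $\mu_\delta=\nu^2\ge10^{-4}k$. On circulant graphs, for example, no length of observation saves more than a constant factor at fixed distortion.

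The next theorem describes what happens on other graphs.

**Theorem 4.7.** Let $\Delta t=1$, $T\ge2$ and $0<\delta\le1/2$, and put
$$J=\Big\lfloor\frac{\log(T/2)}{2\log(10/\delta)}\Big\rfloor .$$

**(a)** For every $r\ge1$ there is a disjoint union of $r$ weighted paths with $k=r(J+1)$ and $m_\delta\le r$. In particular, $\mu_\delta\le3k/(J+1)$.

**(b)** For all integers $r,d\ge1$ with $2^d\le J+1$, there is a connected graph with $k=r(2^d-1)+1$ and
$$m_{0.9}\ge\max\Big\{\frac1{48}\,\mu_\delta\log_2\frac{8k}{\mu_\delta},\ \ \frac d{12}\,\mu_\delta\Big\}.$$

**(c)** Fix $\delta$, and fix $T$ sufficiently large in terms of $\delta$. Unless P = NP, no polynomial-time algorithm, given $k$ and a graph with rational weights, always returns the support of a $0.9$-stable vector with at most $\frac18(\log\log T)\,m_\delta$ sensors.

**(d)** For $k\ge8$, the line graph of the complete graph on $k$ vertices has
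$$m_\delta\ge\min\{k(k-1)/4,\ k/(16\delta^2)\}.$$

**(e)** If $1\le k=2^d-1\le J$, there is a positive semidefinite matrix which, used in place of $L$, has $\nu^2\le3$, while even injectivity requires $\log_2(k+1)$ sensors.

By (a), the saving of order $\log T$ allowed by Proposition 4.3 does occur. By (b) and (c), the logarithms in (4.5) and in Theorem 4.6(c) have the right order. By (d), the order $\nu^2/\delta^2$ is optimal for $\delta\ge k^{-1/2}$. By (e), that order cannot follow from any theorem about general matrix sums or general symmetric dynamics.

## 5. Reconstruction from the selected sensors

Suppose that the sensors report $y_{i,t}=(A^t\mathbf x)(i)+\zeta_{i,t}$, with arbitrary errors $\zeta_{i,t}$. As in [1], we use weighted least squares:

$$\mathbf x^*=\arg\min_{\tilde{\mathbf x}\in\operatorname{span}(U_k)}\sum_{i,t}w_i\big|(A^t\tilde{\mathbf x})(i)-y_{i,t}\big|^2.\tag{5.1}$$

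**Corollary 5.1.** If $\mathbf w$ satisfies (4.4), then every $k$-bandlimited $\mathbf x$ satisfies
$$\|\mathbf x^*-\mathbf x\|^2\le\frac{\sum_{i,t}w_i\zeta_{i,t}^2}{(1-\delta)(1-\eta)\,\tau_k}.$$

For errors of a given size, this bound is governed by $\sum_iw_i$, which has expectation $n$ in [1]. To retain that level, add the linear constraint $\sum_iw_i\le n$ to the definitions of $\mu_\delta$ and $m_\delta$. Proposition 4.3 and Theorem 4.6 then hold with the same proofs, and the vector in part (b) has $\sum_iw_i\le2n$. The example in Theorem 4.7(a) meets this constraint.

## 6. Supplementary material

### 6.1 Proofs for Section 4.2

**Lemma 6.1.** The function $\tau$ is nonincreasing, and $\tau(\sigma/2)\le2\tau(\sigma)$. If $\sigma_a\le\sigma_b$, then

$$\sqrt{\tau_b/\tau_a}\le G_{ab}\le2\sqrt{\tau_b/\tau_a}.\tag{6.1}$$

If $\mathcal I\subset[k]$ and the numbers $\tau_a$, $a\in\mathcal I$, lie within a factor $2$ of each other, then for every vertex $i$,

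$$\sum_{a\in\mathcal I}\mathbf u_a(i)^2\le\sqrt2\,\|B_i\|.\tag{6.2}$$

*Proof.* With $\rho=e^{-\Delta t\sigma}$,
$$\tau(\sigma/2)=\sum_{t<T}\rho^t\le\sum_{t<2T}\rho^t=(1+\rho)\tau(\sigma).$$
Since $\sigma_b/2\le(\sigma_a+\sigma_b)/2\le\sigma_b$, this gives (6.1). For (6.2), let $\mathbf v$ have entries $\mathbf u_a(i)$ on $\mathcal I$ and zero elsewhere. By (3.2) and (6.1), $\mathbf v^\top B_i\mathbf v\ge\|\mathbf v\|^4/\sqrt2$. ∎

**Proof of Proposition 4.3.** At most $\log_2(2T)$ dyadic intervals cover $[1,T]$. So (6.2) gives $\operatorname{tr}B_i\le\sqrt2\log_2(2T)\|B_i\|$. A $\delta$-stable $\mathbf w$ has $\sum_iw_i\operatorname{tr}B_i\ge(1-\delta)k$, which proves the first inequality.

The constant vector with entries $1-\delta$ is $\delta$-stable, so $\mu_\delta\le\nu^2\le\sum_i\operatorname{tr}B_i=k$. Finally, every $\delta$-stable $\mathbf w$ has $w_i\|B_i\|\le\|M(\mathbf w)\|\le1+\delta$. Summing over its sensors gives the bound on $m_\delta$. ∎

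**Proof of Theorem 4.4.** The idea is to follow the low-frequency correlations between vertices as a frequency cutoff rises. The signs of the entries of $L$ force these correlations to be near $0$ or $1$ at most cutoffs. New modes force some correlations to pass from $1$ to $0$, so the passages must be quick. A quick passage requires a vertex with much spectral mass near the cutoff, and (6.2) detects that mass.

If $\sigma_k=0$, then (6.2) gives $k\le\sqrt2\nu^2$. Assume that $\sigma_k>0$, and write $b_i=\|B_i\|$.

*Step 1: a moving cutoff.* For $0<s\le\sigma_k$, let
$$P=P(s)=\sum_{\sigma_a<s}(1-\sigma_a/s)\,\mathbf u_a\mathbf u_a^\top .$$
Only indices $a\le k$ occur. The map $P$ is continuous and piecewise smooth, with $0\preceq P\preceq I$ and $I-P\preceq L/s$. For small $s$ it equals the projection $P_0$ onto $\ker L$. This kernel is spanned by the restrictions of $D^{1/2}\mathbf 1$ to the components. Hence $P_0$ has nonnegative entries and a positive diagonal.

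A dot denotes $s\,\frac{d}{ds}$. Then
$$\dot P=\sum_{\sigma_a<s}(\sigma_a/s)\,\mathbf u_a\mathbf u_a^\top\succeq0 .$$
So $\ell_i=P_{ii}$ is positive and nondecreasing in $s$.

Put $K=\operatorname{tr}P(\sigma_k)$ and $K_0=\operatorname{tr}P_0$. By Lemma 6.1, (6.2) applies to the eigenvalues in each interval $(2^{-j-1}s,2^{-j}s]$, and also to the zero eigenvalues. Summing over $j\ge0$ gives

$$\dot\ell_i\le2\sqrt2\,b_i,\qquad k-K=\sum_{a\le k}\frac{\sigma_a}{\sigma_k}\le2\sqrt2\,\nu^2,\qquad K_0\le\sqrt2\,\nu^2.\tag{6.3}$$

It remains to bound $K$. Define
$$C_{ij}=\frac{P_{ij}}{\sqrt{\ell_i\ell_j}}\in[-1,1],\qquad \alpha_i=\frac{\dot\ell_i}{\ell_i}\ge0,\qquad d_i=\ell_i-\sum_jP_{ij}^2C_{ij}.$$
Since $P^2\preceq P$, we have

$$\sum_jP_{ij}^2\le\ell_i,\tag{6.4}$$

and therefore $d_i\ge0$.

*Step 2: the defects $d_i$ have a small integral.* The matrix $Q=P\circ C$ is positive semidefinite by the Schur product theorem, and $Q_{ii}=\ell_i$. Thus
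$$\sum_id_i=\operatorname{tr}\big((I-P)Q\big)\le\frac1s\operatorname{tr}(LQ).$$
Moreover,
$$Q_{ij}=2P_{ij}-\sqrt{\ell_i\ell_j}+\sqrt{\ell_i\ell_j}\,(1-C_{ij})^2 .$$
The matrix $(\sqrt{\ell_i\ell_j})_{ij}$ is positive semidefinite, and so is $L$. The last term is nonnegative and vanishes for $i=j$, while $L_{ij}\le0$ for $i\ne j$. It follows that $\operatorname{tr}(LQ)\le2\operatorname{tr}(LP)$.

We integrate, substituting $x=\sigma_a/s$ in the term of each positive eigenvalue:

$$\int_0^{\sigma_k}\sum_id_i\,\frac{ds}s\le\sum_{a\le k}\int_{\sigma_a/\sigma_k}^12(1-x)\,dx=\sum_{a\le k}\Big(1-\frac{\sigma_a}{\sigma_k}\Big)^2\le K.\tag{6.5}$$

*Step 3: a potential.* Let $\psi(c)=4c^3-3c^4$ and
$$\Phi(s)=\sum_{i,j}\ell_i\ell_j\,\psi(C_{ij})=\sum_{i,j}P_{ij}^2\,(4C_{ij}-3C_{ij}^2).$$
For small $s$, all $C_{ij}$ lie in $[0,1]$, so $\Phi\ge0$. Since $4c-3c^2\le4/3$, (6.4) gives $\Phi(\sigma_k)\le4K/3$.

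Because $\dot P\succeq0$, we have $|\dot P_{ij}|/\sqrt{\ell_i\ell_j}\le\sqrt{\alpha_i\alpha_j}\le(\alpha_i+\alpha_j)/2$. Hence
$$\dot C_{ij}=\frac{\dot P_{ij}}{\sqrt{\ell_i\ell_j}}-\frac{\alpha_i+\alpha_j}2\,C_{ij}\ge-\frac{\alpha_i+\alpha_j}2\,(1+C_{ij}).$$
On $[-1,1]$ we have $\psi'(c)=12c^2(1-c)\ge0$. Therefore
$$\dot\Phi\ge\sum_{i,j}(\alpha_i+\alpha_j)P_{ij}^2\big[4C_{ij}-3C_{ij}^2-6(1-C_{ij}^2)\big]=2\sum_i\alpha_i\sum_jP_{ij}^2\,(3C_{ij}^2+4C_{ij}-6).$$
The polynomial $3c^2+4c-6$ is at least $10c-9$, and also at least $-22/3$. By (6.4), the inner sum is at least $\ell_i-10d_i$, and also at least $-22\ell_i/3$. So
$$\dot\Phi\ge2\sum_i\dot\ell_i-\sum_i\alpha_i\min\{20d_i,17\ell_i\}.$$
Integrating and using the two endpoint bounds on $\Phi$, we obtain

$$\frac23K-2K_0\le\sum_i\int_0^{\sigma_k}\alpha_i\min\{20d_i,17\ell_i\}\,\frac{ds}s.\tag{6.6}$$

*Step 4: slow and fast growth.* By (6.5), the pairs $(i,s)$ with $\alpha_i\le1/60$ contribute at most $K/3$ to the right side of (6.6).

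If $\alpha_i>1/60$, then (6.3) gives $\ell_i<60\dot\ell_i\le120\sqrt2\,b_i$. Since $\ell_i$ is positive and nondecreasing, these values of $s$ contribute at most
$$17\int_0^{\sigma_k}\dot\ell_i\,\mathbf 1\{\ell_i\le120\sqrt2\,b_i\}\,\frac{ds}s\le2040\sqrt2\,b_i$$
for the vertex $i$. Thus $K\le6K_0+6120\sqrt2\,\nu^2$. With (6.3), this yields $k\le6128\sqrt2\,\nu^2<10^4\nu^2$. ∎

**Proof of Corollary 4.5.** Let $\bar w_i=\mathbb E[w_i\mathbf 1\{\mathbf w\text{ is }\delta\text{-stable}\}]\le1$. Taking traces gives $\sum_i\bar w_i\operatorname{tr}B_i\ge(1-\epsilon)(1-\delta)k$. Hence
$$\sum_i(1-\bar w_i)\|B_i\|\le\sum_i(1-\bar w_i)\operatorname{tr}B_i\le(\delta+\epsilon)k .$$
Also $\sum_i\bar w_i\|B_i\|\le(1+\delta)m$, as in the proof of Proposition 4.3. Add the two inequalities and apply Theorem 4.4. ∎

### 6.2 Proofs of the embedding and reconstruction results

We use two standard inequalities.

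- *Matrix Chernoff* [17, Theorem 1.1]. Let $X_j\succeq0$ be independent $k\times k$ matrices with $\|X_j\|\le\rho$ and $\sum_j\mathbb EX_j=I$. Then $\mathbb P(\|\sum_jX_j-I\|>\eta)\le2ke^{-\eta^2/(3\rho)}$ for $0<\eta<1$.
- *Lieb–Thirring* [18]. If $R,S\succeq0$ and $q\ge1$, then $\operatorname{tr}(R^{1/2}SR^{1/2})^q\le\operatorname{tr}(R^qS^q)$.

**Lemma 6.2.** Let $H_i\succeq0$ be finitely many $k\times k$ matrices with $\sum_iH_i=I$ and $\sum_i\|H_i\|\le\mu\le k$. Let $c_i\ge0$ satisfy $\sum_ic_i\le1$, and let $0<\eta<1$. Then there are $s_i\ge0$, at most $49\eta^{-2}\mu\log_2(8k/\mu)$ of them nonzero, such that
$$\Big\|\sum_is_iH_i-I\Big\|\le\eta\qquad\text{and}\qquad\sum_ic_is_i\le2 .$$

*Proof.* Discard the zero matrices and note that $\mu\ge1$. Set
$$q=\lceil\log_2(4k/\mu)\rceil,\qquad m=\lceil48q\mu/\eta^2\rceil,\qquad h=\frac{\eta}{24q\mu}.$$
Then $m\le49\eta^{-2}\mu\log_2(8k/\mu)$ and $mh\ge2/\eta$.

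Start from $\mathbf y=0$ and increase one coordinate in each of $m$ steps. After $j$ steps, put
$$Z_\pm=\Big(1+\frac{\eta jh}2\Big)I\mp\Big(\sum_iy_iH_i-jhI\Big),\qquad R_\pm=Z_\pm^{-1}.$$
We maintain $Z_\pm\succ0$ and

$$\Psi:=\frac{\operatorname{tr}R_+^q+\operatorname{tr}R_-^q}{2k}+\frac{\sum_ic_iy_i-jh}{mh}\le1.\tag{6.7}$$

Both hold for $j=0$. Suppose that they hold for some $j<m$. Then $\operatorname{tr}R_+^q+\operatorname{tr}R_-^q\le4k$. Let
$$r_i=\|H_i^{1/2}R_+H_i^{1/2}\|+\|H_i^{1/2}R_-H_i^{1/2}\|.$$
Every $R\succeq0$ satisfies $R\preceq2I+2^{1-q}R^q$. Bounding the first part by the norm and the second by the trace, we get
$$\sum_ir_i\le4\sum_i\|H_i\|+2^{1-q}(\operatorname{tr}R_+^q+\operatorname{tr}R_-^q)\le6\mu .$$

Draw $i$ with probability $p_i=r_i/\sum_lr_l$ and increase $y_i$ by $h/p_i$. Fix one of the two signs, write $Z$ and $R$ for its matrices, and let $X=(h/p_i)R^{1/2}H_iR^{1/2}$. Then
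$$0\preceq X\preceq\frac\eta{4q}I,\qquad\mathbb EX=hR .$$
The new value of $Z$ is $Z^{1/2}(I-Y)Z^{1/2}$, where $Y=\pm(X-hR)-\frac{\eta h}2R$. For either sign, $Y\preceq\frac\eta{4q}I$. So the new $Z$ is positive definite.

For $y\le1/(2q)$ we have $(1-y)^{-q}\le(1-qy)^{-1}\le1+qy+2q^2y^2$. By Lieb–Thirring, the new value of $\operatorname{tr}R^q$ is therefore at most
$$\operatorname{tr}\big[R^q(I+qY+2q^2Y^2)\big].$$
Now
$$\mathbb EY=-\frac{\eta h}2R,\qquad\mathbb EY^2=\mathbb EX^2-\Big(1-\frac{\eta^2}4\Big)h^2R^2\preceq\frac{\eta h}{4q}R .$$
Hence $\mathbb E(qY+2q^2Y^2)\preceq0$, and $\operatorname{tr}R^q$ does not increase in expectation. The expected increase of $\sum_ic_iy_i$ is at most $h$. Thus $\Psi$ does not increase in expectation, and the index that minimizes the new value of $\Psi$ preserves (6.7). We choose that index.

After $m$ steps, put $\mathbf s=\mathbf y/(mh)$. Positivity of $Z_\pm$ gives $\|\sum_is_iH_i-I\|\le1/(mh)+\eta/2\le\eta$. Finally, (6.7) gives $\sum_ic_is_i\le2$. ∎

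**Proof of Theorem 4.6.** Let $M=M(\mathbf w^\circ)$ and $H_i=w_i^\circ M^{-1/2}B_iM^{-1/2}$. Then $\sum_iH_i=I$ and $\|H_i\|\le w_i^\circ\|B_i\|/(1-\delta)$. So $\sum_i\|H_i\|\le\mu_\delta\le k$. If $\|\sum_is_iH_i-I\|\le\eta$, then $w_i=s_iw_i^\circ$ satisfies
$$(1-\eta)M\preceq M(\mathbf w)\preceq(1+\eta)M,$$
which implies (4.4).

(a) A draw of $i$ contributes $H_i/(m\mathbf p(i))$. This random matrix has mean $I/m$ and norm at most $\mu_\delta/m$. Apply the matrix Chernoff inequality.

(b) Apply Lemma 6.2 with $c_i=w_i^\circ/\sum_lw_l^\circ$.

(c) The function $x\log_2(8k/x)$ increases on $(0,k]$, and $\mu_\delta\le\nu^2\le k$. By Theorem 4.4, (4.5) is at most
$$49\eta^{-2}\nu^2\log_2(8\cdot10^4)\le800\,\eta^{-2}\nu^2 .$$
For the second bound, use $8k/\mu_\delta\le12\log_2(2T)$ and $\mu_\delta\le\frac{1+\delta}{1-\delta}m_\delta$ from Proposition 4.3.

(d) The matrices $w_iM(\mathbf w)^{-1/2}\mathbf z_{i,t}\mathbf z_{i,t}^\top M(\mathbf w)^{-1/2}$ have rank at most one and sum to $I$. Their norms therefore sum to $k$. Apply Lemma 6.2 with $\mu=k$. ∎

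**Proof of Corollary 5.1.** In the inner product with weights $w_i$, the readings of $\mathbf x^*-\mathbf x$ are the orthogonal projection of $\zeta$ onto the readings of bandlimited signals. So $\|\mathbf x^*-\mathbf x\|_{\mathbf w}^2\le\sum_{i,t}w_i\zeta_{i,t}^2$. Now use (4.4) and (3.1). ∎

### 6.3 Proofs for Section 4.4

We first choose separated eigenvalues. Define $0=\theta_0<\theta_1<\dots<\theta_J$ by $\tau(\theta_j)=T(\delta/10)^{2j}$. These values of $\tau$ are at least $2$, and $\tau(\sigma)<(1-e^{-2\sigma})^{-1}$ for $\sigma>0$. Hence $\theta_J<0.35$.

Form $G$ as in (3.2) from any distinct members of this list. By (6.1), its off-diagonal row sums are at most $4\sum_{j\ge1}(\delta/10)^j\le4\delta/9$. After a small perturbation, we may therefore take the $\theta_j$ to be rational, with $\theta_0=0$, $\theta_J<0.35$ and

$$\|G-I\|\le\delta/2.\tag{6.8}$$

The next lemma encodes a set system in a graph.

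**Lemma 6.3.** Let $E$ be a finite set with a coloring $\chi:E\to[J]$. Let $\mathcal F$ be a family of nonempty subsets of $E$ that contains all singletons, with $\chi$ injective on each member. There is a connected graph on $n=2+2|E|+|\mathcal F|$ vertices such that, for $k=|E|+1$, the following hold.

(i) Suppose that $x_S\ge0$ and $\sum_{S\ni a}x_S=1$ for every $a\in E$. Then some $\delta$-stable $\mathbf w$ has $1+|\operatorname{supp}x|$ sensors and satisfies $\sum_iw_i\|B_i\|\le2(1+\sum_Sx_S)$.

(ii) From the support of a $0.9$-stable vector with $m$ sensors, one can read off a cover of $E$ by at most $m$ members of $\mathcal F$.

For fixed $T$ and $\delta$, the graph has rational weights and is computable in polynomial time.

*Proof.* The vertices are $o,o'$, a pair $a,a'$ for each $a\in E$, and the sets $S\in\mathcal F$. Write $\theta_a=\theta_{\chi(a)}$ and $\theta_o=0$. For a small $\gamma>0$, the edge weights are
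$$W_{oo'}=1/\gamma,\qquad W_{aa'}=1,\qquad W_{ao}=(1-\theta_a)^{-2}-1,\qquad W_{aS}=\gamma\quad(a\in S).$$
In this proof, implied constants depend only on $T$ and $\delta$.

As $\gamma\to0$, the entry $N_{aa'}$ tends to $1-\theta_a$ for each $a\in E\cup\{o\}$. The entries on all other edges tend to zero. The limit $L_0$ of $L$ satisfies $\|L-L_0\|=\mathcal O(n\sqrt\gamma)$ for $\gamma\le n^{-2}$. It has the $k$ eigenvectors $\mathbf v_a=(\mathbf e_a+\mathbf e_{a'})/\sqrt2$, with eigenvalues $\theta_a$. Its other eigenvalues are at least $1$.

Let $\varphi_t$ be a smooth compactly supported function that equals $e^{-t\sigma}\tau(\sigma)^{-1/2}$ on $[0,0.4]$ and vanishes on $[0.5,\infty)$. For small $\gamma$ we have $U_k\mathbf z_{i,t}=\varphi_t(L)\mathbf e_i$. Put $\tilde\varphi_t(\sigma)=\varphi_t(\sigma)/(1-\sigma)$. At a vertex $S$,
$$\varphi_t(L)\mathbf e_S=\tilde\varphi_t(L)N\mathbf e_S,\qquad\sqrt{|S|/\gamma}\;N\mathbf e_S=\sum_{a\in S}\frac{\mathbf e_a}{\sqrt{\deg a}}\longrightarrow\sum_{a\in S}(1-\theta_a)\mathbf e_a .$$

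For $i=S$, put $S_i=S$ and $\kappa_i=2|S|/\gamma$. For $i\in\{a,a'\}$ with $a\in E\cup\{o\}$, put $S_i=\{a\}$ and $\kappa_i=2$. In both cases, $\sqrt{\kappa_i}\,U_k\mathbf z_{i,t}$ tends to $\sum_{a\in S_i}\varphi_t(\theta_a)\mathbf v_a$. Hence
$$\kappa_iU_kB_iU_k^\top\longrightarrow\widehat B_i=\sum_{a,b\in S_i}G_{ab}\mathbf v_a\mathbf v_b^\top,\qquad U_kU_k^\top\longrightarrow\sum_{a\in E\cup\{o\}}\mathbf v_a\mathbf v_a^\top,$$
where $G$ is formed from the $\theta_a$.

Smooth compactly supported functions are operator Lipschitz, so the errors in these limits are $\mathcal O(n\sqrt\gamma)$. Choose a rational $\gamma$ of order $n^{-4}$ that makes each error at most $\delta/(100n)$. By (6.8), $\widehat B_i$ lies between $1-\delta/2$ and $1+\delta/2$ times $\sum_{a\in S_i}\mathbf v_a\mathbf v_a^\top$.

(i) Take $w_S=\kappa_Sx_S$, $w_o=2$, and all other weights zero. Since $x_S\le1$, we get $\|M(\mathbf w)-I\|\le\delta/2+\delta/50\le\delta$. The bound on $\sum_iw_i\|B_i\|$ follows from $\kappa_i\|B_i\|\le2$.

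(ii) Let $\mathbf w$ be $0.9$-stable. Then $w_i\|B_i\|\le1.9$. Also $\kappa_i\|B_i\|\ge0.99$, because $\|\widehat B_i\|\ge1$. So $w_i\le2\kappa_i$. Suppose that some $a\in E$ lies in no $S_i$ with $w_i>0$. Then
$$\mathbf v_a^\top U_kM(\mathbf w)U_k^\top\mathbf v_a\le2n\cdot\frac1{100n}=0.02 .$$
Stability makes the left side at least $0.1\|U_k^\top\mathbf v_a\|^2\ge0.099$, a contradiction. So the sets $S_i\ne\{o\}$ with $w_i>0$ cover $E$. ∎

**Proof of Theorem 4.7.**

(a) It suffices to treat $r=1$ and take disjoint copies. Let $n=2(J+1)$, and consider the uniform probability measure on the $n$ points $\pm(1-\theta_j)$. Let $N$ be the matrix of multiplication by the variable in its basis of orthonormal polynomials.

The matrix $N$ is tridiagonal with positive off-diagonal entries. Its diagonal is zero because the measure is symmetric. Its eigenvalues are the $n$ points, and its unit eigenvectors can be chosen with first coordinate $n^{-1/2}$.

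The largest eigenvalue is $1$, with a positive eigenvector $\phi$. The path with weights $W_{ij}=\phi_iN_{ij}\phi_j$ has degrees $\phi_i^2$, so its normalized Laplacian is $I-N$. Its lowest $J+1$ eigenvalues are the $\theta_j$, and $nB_1=G$. By (6.8), the vector $n\mathbf e_1$ is $\delta$-stable. The bound on $\mu_\delta$ follows from Proposition 4.3.

(b) We use the classical example that separates integral from fractional covers. Let $E$ consist of $r$ copies of $\mathbb F_2^d\setminus\{0\}$, each colored injectively. In each copy, let $\mathcal F$ contain the singletons and the sets $S_y=\{a:\langle a,y\rangle=1\}$ for $y\ne0$.

The coefficients $x_{S_y}=2^{1-d}$ satisfy the hypothesis of Lemma 6.3(i). So $\mu_\delta\le4(1+2r)\le12r$.

In one copy, any $j\le d$ of the sets $S_y$ leave at least $2^{d-j}-1\ge d-j$ elements uncovered. Every cover thus has at least $rd$ members, and $m_{0.9}\ge rd\ge d\mu_\delta/12$. Since $k\le12r2^d$, monotonicity also gives
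$$\mu_\delta\log_2(8k/\mu_\delta)\le12r(d+3)\le48rd .$$

(c) Trevisan [19] proved that, unless P = NP, set cover with sets of size at most $b$ cannot be approximated in polynomial time within $\log b-\mathcal O(\log\log b)$. Take $b=\lfloor J^{1/3}\rfloor$, and consider such an instance on a ground set $E$, with optimum $\mathrm{OPT}$. Shrinking the sets of an optimal cover gives a partition of $E$ into at most $\mathrm{OPT}$ parts.

By [20], there is an explicit family of polynomially many maps $\chi:E\to[J]$ under which any two distinct elements collide with probability at most $1/J$. For a random $\chi$, a given part contains a collision with probability at most $b^2/(2J)$. Split each such part into singletons. The expected number of parts is then at most $(1+b^3/(2J))\,\mathrm{OPT}\le1.5\,\mathrm{OPT}$.

For each $\chi$, let $\mathcal F$ consist of the nonempty subsets of the given sets on which $\chi$ is injective. This family has polynomial size, because $b$ is fixed. Build the graph of Lemma 6.3. By (i), some $\chi$ gives $m_\delta\le1+1.5\,\mathrm{OPT}\le2.5\,\mathrm{OPT}$.

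Run the supposed algorithm on all these graphs and apply (ii). The best resulting cover has size at most $\frac5{16}(\log\log T)\,\mathrm{OPT}$. Since $\log b=(\frac13-o(1))\log\log T$ and $\frac5{16}<\frac13$, this contradicts [19] for large $T$ unless P = NP.

(d) We use a trace-variance argument of the kind applied to frames by Bartel [16]. The vertices are the $n=\binom k2$ pairs $\{a,b\}\subset[k]$. The adjacency eigenvalues are $2(k-2)$, $k-4$ and $-2$. The eigenspace of $k-4$ has dimension $k-1$ and consists of the signals
$$\mathbf x(\{a,b\})=\xi_a+\xi_b,\qquad\boldsymbol\xi\perp\mathbf 1 .$$
These signals are $k$-bandlimited, and $\|\mathbf x\|^2=(k-2)\|\boldsymbol\xi\|^2$.

Let $\mathbf w$ be $\delta$-stable with $m$ sensors. Let $F$ be the compression to $\mathbf 1^\perp$ of $\sum_{a<b}w_{ab}(\mathbf e_a+\mathbf e_b)(\mathbf e_a+\mathbf e_b)^\top$. Since $A$ acts as a scalar on the eigenspace, the $k-1$ eigenvalues of $F$ lie within $\delta(k-2)$ of $k-2$.

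Put $\omega=\sum_{a<b}w_{ab}$ and $g_a=\sum_{b\ne a}w_{ab}$. Direct expansion gives
$$\operatorname{tr}F=\frac{2(k-2)}k\,\omega,\qquad\operatorname{tr}F^2=\Big(1-\frac8k\Big)\sum_ag_a^2+2\sum_{a<b}w_{ab}^2+\frac{16\omega^2}{k^2}.$$
The first identity shows that $\omega\ge(1-\delta)n\ge n/2$. By Cauchy–Schwarz, $\sum_ag_a^2\ge4\omega^2/k$ and $\sum_{a<b}w_{ab}^2\ge\omega^2/m$. Therefore
$$2\omega^2\Big(\frac1m-\frac1n\Big)\le\operatorname{tr}F^2-\frac{(\operatorname{tr}F)^2}{k-1}\le(k-1)(k-2)^2\delta^2 .$$
It follows that $1/m\le1/n+8\delta^2/k$, which gives the claim.

(e) Index the coordinates by $(y,z)\in\mathbb F_2^d\times\mathbb F_2^d$. For $a\in\mathbb F_2^d\setminus\{0\}$, put
$$\mathbf u_a(y,z)=2^{1/2-d}\,(-1)^{\langle a,z\rangle}\,\mathbf 1\{\langle a,y\rangle=1\}.$$
These $k$ vectors are orthonormal. Give them the eigenvalues $\theta_1,\dots,\theta_k$, and give their orthogonal complement the eigenvalue $1$. By (3.2) and (6.8), $\|B_i\|\le2^{1-2d}\|G\|\le3\cdot4^{-d}$. So $\nu^2\le3$.

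Given fewer than $d$ sensors $(y,z)$, some $a\ne0$ is orthogonal to all their first coordinates. The field generated by $\mathbf u_a$ then vanishes at every sensor and at every time. ∎
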